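# Policy Iteration for Multiplicative-Noise Systems with Input Delay and Unknown Dynamics: Sharp Dependence on the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao, Zhang, Xu and Li proved that policy iteration solves the linear quadratic regulation problem for a multiplicative-noise system with input delay $d$ when the model is exact. Under the same hypotheses, we extend their theorem to the case where both the iteration and the state predictor use an approximate model. If the model error is small enough, every iterate stabilizes the true plant, the iteration converges quadratically, and the relative excess cost of the limit is of second order in the error. The constants are polynomial in the dimension and in a condition number, which can stay bounded while the value matrices grow exponentially with $d$.

For sub-Gaussian noise and persistently exciting data, $O(\tau\varepsilon^{-1}\log(1/\delta))$ observed transitions then give a controller within a factor $1+\varepsilon$ of optimal with probability $1-\delta$, with all system matrices unknown. Here $\tau\le d$ is an effective delay determined by the resolvent of the mean state matrix. The factor $\tau$ disappears if the mean matrices are known. For all $1\le\tau\le d$ and small $\varepsilon,\delta$, scalar plants with bounded condition number show that no learning method has a better worst-case order.

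## I. Introduction

Linear quadratic regulation (LQR) is the setting in which learning-based control is best understood. For a known plant, Hewer's policy iteration [2] finds the optimal gain through a sequence of Lyapunov equations. For an unknown delay-free plant with additive noise, finite-sample bounds are given in [4], and the excess cost is known to be quadratic in the model error [5], [6]. Inexact policy iteration is analyzed in [7] and, with matching error floors, in [8].

For delay-free systems with multiplicative noise, there are policy gradient and policy iteration methods [9]–[11], sample bounds for control and identification [12], [13], and procedures for finding an initial stabilizer [14]. Less is known when there is a delay. The Q-learning method of [15] augments the state, and [16] treats deterministic delay systems.

The LQR problem with input delay and multiplicative noise was solved in [3] through the Riccati-ZXL equations. The closest work to ours is [1]. Its Theorem 1 assumes exact observability and a stabilizing initial gain. It shows that policy iteration on $d+1$ matrices $P^0,\dots,P^d$ preserves stability and decreases to the optimal solution. No rate is given and the model must be exact. The learning algorithm of [1] needs the mean matrices $A,B$, since they define the predictor, and its justification uses exact expectations.

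The main difficulty in removing these restrictions is the predictor. It contains $A^d$, so a model error can be amplified exponentially in $d$. One could apply delay-free perturbation bounds to the augmented system. However, such bounds depend on the size of the Riccati solution or on comparable quantities, and that size is at least $\|P^0\|$, which can also be exponential in $d$.

We show that this exponential factor does not enter the amount of data needed. The least-squares error has the same shape as the multiplicative noise, and a stabilizing controller already tolerates that noise after its amplification by the delay. What remains is that a constant error can add up coherently over time, while noise cannot. This effect is measured by the *effective delay*

$$\tau=\min\{d,\lceil r(A)\rceil\},\qquad r(A)=\max_{|\lambda|=1}\|(I-\lambda A)^{-1}\|,\tag{1}$$

where $r(A)=\infty$ if $A$ has an eigenvalue on the unit circle. Our contributions are the following. The constants in the upper bounds are polynomial in the dimension and in the condition number $\kappa$ of Definition 1.

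1. Theorem 1 extends [1, Th. 1] to sufficiently accurate approximate models, including an inexact predictor. It also gives a convergence rate that is uniform in $d$ for given $\kappa$. Zero error recovers [1, Th. 1].
2. Theorem 2 gives a sample bound of order $\tau\varepsilon^{-1}\log(1/\delta)$ for completely unknown system matrices, assuming sub-Gaussian noise and an excitation condition. In the partially known setting of [1], the factor $\tau$ is absent.
3. Theorem 3 shows that the order $\tau\varepsilon^{-1}\log(1/\delta)$ is necessary in the worst case for small $\varepsilon,\delta$. This holds even if the experiments are adaptive and the returned controller is nonlinear and keeps learning.

We know of no earlier result that determines the dependence on the delay. Several tools are borrowed. The small-gain treatment of closed-loop responses follows [4], and the second-order effect of model error is the principle of [5]. Regression on two moments is used in [13], and shifting the cost by a storage function goes back to [17].

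Section II develops stabilizing conditions under model error. Section III gives the algorithms and the three theorems. Section IV contains examples and Section V concludes.

*Notation.* A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $|x|_X^2=x'Xx$. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $\ell^2$ norm of a sequence is $\|\cdot\|_2$. Inequalities between tuples of symmetric matrices hold componentwise. A linear map is *positive* if it preserves positive semidefiniteness. We write $(\Omega*f)_k=\sum_{s<k}\Omega_{k-1-s}f_s$ and $q=n+m$. The blocks of a $q\times q$ matrix $H$ are $H_{xx},H_{xu},H_{ux},H_{uu}$.

## II. Problem Statement and Preliminaries

### A. Problem Statement

Let $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$, and let the delay $d\ge1$ be known. Consider

$$x_{k+1}=\Theta z_k+e_k,\qquad z_k=\mathrm{col}(x_k,u_{k-d}),\qquad e_k=\tilde\Theta_kz_k,\tag{2}$$

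where $\Theta=[A\ \ B]$. The random matrices $\tilde\Theta_0,\dots,\tilde\Theta_k$ generate $\mathcal F_k$, and $\mathcal F_{-1}$ is trivial. We assume

$$\mathsf E[\tilde\Theta_k\mid\mathcal F_{k-1}]=0,\qquad \mathsf E[\tilde\Theta_k'X\tilde\Theta_k\mid\mathcal F_{k-1}]=\Pi(X)\tag{3}$$

for a fixed positive map $\Pi$. Put $\Sigma=\mathsf E\tilde\Theta_k\tilde\Theta_k'$, so that $\operatorname{tr}\Pi(X)=\operatorname{tr}(X\Sigma)$. The system of [1] is the case $\tilde\Theta_k=w_k[\bar A\ \ \bar B]$.

The initial data $\varphi=(x_0,u_{-d},\dots,u_{-1})$ are deterministic. An input is *admissible* if each $u_k$ is $\mathcal F_{k-1}$-measurable and $\sum_k\mathsf E|z_k|^2<\infty$. Its cost is

$$J(\varphi)=\sum_{k\ge0}\mathsf E|z_k|_W^2,\qquad W=\mathrm{diag}(Q,R),\quad Q\ge0,\quad R>0.$$

The infimum over admissible inputs is $J^*(\varphi)$. A controller *stabilizes the plant* if its input is admissible for every $\varphi$. It is *$\varepsilon$-optimal* if moreover $J(\varphi)\le(1+\varepsilon)J^*(\varphi)$ for every $\varphi$.

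A gain $K$ and an estimate $\hat\Theta=[\hat A\ \ \hat B]$ define the predictor feedback

$$\pi(K,\hat\Theta):\qquad u_k=-K\Big(\hat A^dx_k+\sum_{i=1}^d\hat A^{i-1}\hat Bu_{k-i}\Big),\quad k\ge0.$$

Our aim is to make this controller $\varepsilon$-optimal without knowing $\Theta$ or $\Pi$.

### B. Lyapunov-Type Equations and the Condition Number

A *model* is a triple $(\Theta,\Pi,W)$ with $\Pi$ positive and $W$ symmetric. Write $G_K=\mathrm{col}(I,-K)$ and $A_K=A-BK$. For a tuple $P=(P^0,\dots,P^d)$ define

$$V=W+\Pi(P^0),\qquad H=V+\Theta'P^d\Theta,\qquad \mathcal K(P)=H_{uu}^{-1}H_{ux}.$$

The Lyapunov-type equations of a gain $K$ are

$$P^{i-1}=A'P^iA+V_{xx}\quad(1\le i\le d),\qquad P^d=G_K'HG_K.\tag{4}$$

We abbreviate them as $P=T_K(P)=D_K+L_K(P)$. Here $L_K$ is a positive linear map and $D_K=(W_{xx},\dots,W_{xx},G_K'WG_K)$.

Call $K$ *stabilizing for the model* if $L_K$ has spectral radius less than one. Then (4) has a unique solution $P_K$, with associated matrices $V_K$ and $H_K$. By [1, Lemmas 4 and 5], the stabilizing gains of [1] have this property. Policy iteration is

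$$P_j=P_{K_j},\qquad K_{j+1}=\mathcal K(P_j).\tag{5}$$

This is the iteration of [1, Th. 1], where the printed range $i\le d-1$ should be read as $i\le d$.

**Assumption 1.** Some gain $K^\circ$ is stabilizing for the true model. The plant is exactly observable: if the input is zero and $Q^{1/2}x_k=0$ almost surely for all $k$, then $x_0=0$.

**Lemma 1.** Under Assumption 1 there is $S\ge0$ such that

$$W^S:=W+\Theta'S\Theta+\Pi(S)-\mathrm{diag}(S,0)>0.$$

*Proof.* For $X\ge0$ define $x'\mathcal R(X)x=\min_u|\mathrm{col}(x,u)|^2_{W+\Theta'X\Theta+\Pi(X)}$. The map $\mathcal R$ is monotone and concave, so $X_t=\mathcal R^t(0)$ is nondecreasing. Since $R>0$, induction shows that $X_tx=0$ forces the uncontrolled output from $x$ to vanish for $t$ steps. The kernels of the $X_t$ therefore decrease to $\{0\}$, and $X_t>0$ for some $t$.

Put $S=t^{-1}\sum_{i<t}X_i$. Concavity gives $\mathcal R(S)\ge S+X_t/t>S$. The block $W^S_{uu}\ge R$ is positive definite, and so is its Schur complement $\mathcal R(S)-S$. ∎

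**Definition 1.** Fix $K^\circ$ and $S$ as above. A *condition number* is any $\kappa\ge1$ such that

$$S\le\kappa I,\qquad W^S\ge I/\kappa,\qquad P^d_{K^\circ}\le\kappa I,\qquad H_{K^\circ}\le\kappa I.$$

If $Q>0$ one may take $S=0$. The possibly large matrix $P^0$ enters only through $\Pi(P^0)$. For a fixed plant, $\kappa$ may depend on $d$, and stabilizability may be lost when $d$ is large. Remark 1 and Section IV give cases in which $\kappa$ stays bounded.

In any model, replace $W$ by $W^S$, formed with that model's $\Theta$ and $\Pi$. Substitution in (4) shows that $P_K^i$ becomes $P_K^i-S$ and $H_K$ becomes $H_K-\mathrm{diag}(S,0)$. The gains in (5) do not change. For the true plant, telescoping shows that every admissible cost decreases by $x_0'Sx_0$.

**For the rest of Section II, the weights are the shifted ones.** In particular, the true weight satisfies $W\ge I/\kappa$.

### C. Optimal Solution with Exactly Known Dynamics

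The next two lemmas are versions of results in [1] and [3]. We include proofs because we need a general map $\Pi$ and a weight with cross terms.

**Lemma 2.** Consider a model with $W>0$.

1) If $P\ge0$ and $P\ge T_K(P)$, then $K$ is stabilizing and $P_K\le P$.

2) From a stabilizing gain, (5) produces stabilizing gains and nonincreasing $P_j>0$. They converge to a stabilizing gain $K_*$ and to $P_*=P_{K_*}$, with $K_*=\mathcal K(P_*)$. Write $H_*=H_{K_*}$. Every stabilizing $K$ satisfies

$$P_K-P_*=(I-L_K)^{-1}\big(0,\dots,0,(K-K_*)'H_{*,uu}(K-K_*)\big)\ge0.\tag{6}$$

*Proof.* Iterating the inequality in 1) gives $P\ge\sum_{s<t}L_K^s(D_K)$ for all $t$. Since $D_K>0$ and $L_K$ is positive, $L_K^s\to0$. The series sums to $P_K$.

For $P\ge0$ and $K^+=\mathcal K(P)$, completing the square gives

$$T_K(P)=T_{K^+}(P)+\big(0,\dots,0,(K-K^+)'H_{uu}(K-K^+)\big).\tag{7}$$

Thus $P_j\ge T_{K_{j+1}}(P_j)$, and 1) gives stability and monotonicity. The limit satisfies $P_*=T_{K_*}(P_*)$, so $K_*$ is stabilizing by 1). Subtracting (7) at $P_*$ from $P_K=T_K(P_K)$ gives (6). ∎

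We now describe the closed-loop responses. Let $\Psi_K\varphi$ be the trajectory $(z_k)_{k\ge0}$ of the noise-free system $x_{k+1}=\Theta z_k$ under $\pi(K,\Theta)$. Its initial values $\bar z_0,\dots,\bar z_{d-1},\bar x_d$ do not depend on $K$, and its entry at time $d+t$ is $G_KA_K^t\bar x_d$. Put

$$\langle\varphi\rangle^2=\sum_{k<d}|\bar z_k|^2+|\bar x_d|^2,\qquad Y_t=\mathrm{col}(I,A,\dots,A^t),\qquad Y=Y_d.$$

Define the matrix sequence $\Phi_K$ by $\Phi_Ky=\Psi_K(y,0,\dots,0)$. Note that $\langle(y,0,\dots,0)\rangle=|Yy|$. By linearity and time invariance, the system $x_{k+1}=\Theta z_k+f_k$ under $\pi(K,\Theta)$ satisfies

$$z=\Psi_K\varphi+\Phi_K*f\tag{8}$$

for every sequence $f$.

If $A_K$ is Schur, put $\Gamma_K(X)=\sum_t\Phi_{K,t}'X\Phi_{K,t}$. Unrolling (4) shows that it is equivalent to

$$V=W+\Pi\Gamma_K(V),\qquad P^d=\sum_{t\ge0}(G_KA_K^t)'V(G_KA_K^t),\tag{9}$$

$$P^i=Y_{d-i}'\,\mathrm{diag}(V_{xx},\dots,V_{xx},P^d)\,Y_{d-i}.\tag{10}$$

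For a stabilizing $K$ the matrix $A_K$ is Schur, because $P_K^d>A_K'P_K^dA_K$.

Finally, let $y_k$ be square integrable and $\mathcal F_{k-1}$-measurable, let $\Omega$ be square summable, and let $X\ge0$. By (3), the vectors $\tilde\Theta_ky_k$ are centered and uncorrelated. Hence

$$\sum_{k\le T}\mathsf E|(\Omega*\tilde\Theta y)_k|_X^2\le\sum_{k\le T}\mathsf E|y_k|^2_{\Pi(\sum_t\Omega_t'X\Omega_t)},\tag{11}$$

with equality for $T=\infty$.

**Lemma 3.** For the true model, $\pi(K_*,\Theta)$ is optimal. Let $z^*$ be its trajectory and $V_*=V_{K_*}$. Every admissible trajectory $z$ satisfies

$$J-J^*=\sum_k\mathsf E|z_k-z_k^*|_W^2,\qquad J^*=\sum_{k<d}|\bar z_k|^2_{V_*}+|\bar x_d|^2_{P_*^d}.\tag{12}$$

*Proof.* Let $p_k=\mathsf E[x_{k+d}\mid\mathcal F_{k-1}]$ and $\xi_{k,i}=A^ie_{k+d-1-i}$. Then

$$x_{k+d}=p_k+\sum_{i<d}\xi_{k,i},\qquad p_{k+1}=Ap_k+Bu_k+A^de_k.\tag{13}$$

The $\xi_{k,i}$ are orthogonal to one another and to $(p_k,u_k)$. Put $v_k=\mathsf E\big[|p_k|^2_{P_*^d}+\sum_{i<d}|\xi_{k,i}|^2_{P_*^i}\big]$. From (4) and (13),

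$$\mathsf E|z_{k+d}|_W^2+v_{k+1}-v_k=\mathsf E|u_k+K_*p_k|^2_{H_{*,uu}}.$$

Neither $v_0$ nor $z_0,\dots,z_{d-1}$ depends on the control, and $v_k\to0$ for admissible inputs. Summation shows that $u_k=-K_*p_k$ is admissible and optimal.

The trajectory $z^*+t(z-z^*)$ is admissible for every real $t$. Its cost is minimal at $t=0$, so the term linear in $t$ vanishes. This gives the first identity. By (8), (9) and (11),

$$\sum_k\mathsf E|z_k^*|_{V_*}^2=\sum_k|(\Psi_{K_*}\varphi)_k|_{V_*}^2+\sum_k\mathsf E|z_k^*|^2_{V_*-W},$$

which gives the second. ∎

**Remark 1.** Suppose $Q>0$, $S=0$ and $\Pi\Gamma_{K^\circ}(W)\le W/2$, which is a fixed noise margin. Then (9) gives $V_{K^\circ}\le2W$. So $\kappa$ is bounded in terms of $A,B,Q,R,K^\circ$ alone, whatever the delay.

### D. Bounds That Are Uniform in the Delay

Let $b\ge2\kappa$. In a model with $W\ge I/b$, call $K$ *$b$-regular* if it is stabilizing, $P_K^d\le bI$ and $H_K\le bI$.

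From now on, $C\ge1$ denotes a quantity bounded by a universal polynomial in $q$ and $\kappa$, and in $b$ where $b$ occurs. It may change from line to line and has no other dependence on $d$. "Small" means at most $1/C$ for a suitable such $C$.

**Lemma 4.** Let $K$ be $b$-regular for a model.

1) The quantities $\|\Theta\|$, $\|K\|$, $\sum_t\|A_K^t\|$, $\|\Pi(Y'Y)\|$ and $\|(I-\Pi\Gamma_K)^{-1}\|$ are at most $C$. Moreover,

$$b^{-1}Y_{d-i}'Y_{d-i}\le P_K^i\le b\,Y_{d-i}'Y_{d-i}.\tag{14}$$

2) Start (5) at $K$, and let $\epsilon_j$ be the least $\epsilon\ge0$ with $P_j\le(1+\epsilon)P_*$. All $K_j$ and $K_*$ are $b$-regular, and

$$\epsilon_0\le b^2,\qquad\epsilon_{j+1}\le\min\{(1-b^{-2})\epsilon_j,\ C\epsilon_j^2\},\qquad\|K_j-K_*\|^2\le b^2\epsilon_j.$$

*Proof.* 1) Both $V_K$ and $P_K^d$ lie between $I/b$ and $bI$, so (10) gives (14). Each of $\Theta'\Theta$, $G_K'G_K$ and $\Pi(Y'Y)$ is then at most $b^2I$. Equations (4) and (9) also give

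$$A_K'P_K^dA_K\le(1-b^{-2})P_K^d,\qquad\Pi\Gamma_K(V_K)\le(1-b^{-2})V_K.\tag{15}$$

The remaining bounds follow by summing geometric series.

2) Regularity follows from monotonicity, and $\epsilon_0\le b^2$ follows from (14). The last component of (6) gives the bound on $K_j-K_*$.

Put $t=(1-b^{-2})\epsilon_j$. By monotonicity and (7),

$$P_{j+1}^d\le T_{K_*}(P_j)^d\le(1+\epsilon_j)P_*^d-\epsilon_jG_{K_*}'WG_{K_*}\le(1+t)P_*^d.$$

Let $L^-$ be $L_{K_*}$ with its last output component replaced by zero. This map does not depend on the gain. The preceding inequality and the first $d$ equations in (4) show that $X=(1+t)P_*-P_{j+1}$ satisfies $X\ge L^-(X)$. Since $L^-$ is positive and dominated by $L_{K_*}$, its powers tend to zero. Thus $X\ge0$, that is, $\epsilon_{j+1}\le t$.

Next, $\|H_{K_j}-H_*\|\le b\epsilon_j$. The map $H\mapsto H_{uu}^{-1}H_{ux}$ is $C$-Lipschitz on $I/b\le H\le bI$, so $\|K_{j+1}-K_*\|\le C\epsilon_j$. The forcing tuple in (6) for $K_{j+1}$ is therefore at most $C\epsilon_j^2D_{K_{j+1}}$. Hence $P_{j+1}-P_*\le C\epsilon_j^2P_{j+1}\le C\epsilon_j^2P_*$. ∎

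Applying part 1) to $K^\circ$ in the true model gives a bound that will be used repeatedly:

$$\Pi(I)\le\Pi(Y'Y)\le CI.\tag{16}$$

The effective delay enters through the following estimate.

**Lemma 5.** For any matrix $A$, any $y\in\mathbb C^n$ and $|\lambda|=1$,

$$\Big|\sum_{i<d}\lambda^iA^iy\Big|\le4\sqrt\tau\,|Yy|.$$

If $\tau<d$, then also $|(I-\lambda A)^{-1}y|\le2\sqrt\tau\,|Yy|$.

*Proof.* By averaging, there are integers $s\in[0,\tau)$ and $t\in(d-\tau,d]$ such that $|A^sy|$ and $|A^ty|$ are at most $|Yy|/\sqrt\tau$.

If $d\le2\tau$, the first claim follows from the Cauchy–Schwarz inequality. Otherwise $r(A)\le\tau$ and $s<t$. At most $2\tau$ terms have index outside $[s,t)$, and they contribute at most $\sqrt{2\tau}|Yy|$. The other terms sum to $(I-\lambda A)^{-1}(\lambda^sA^s-\lambda^tA^t)y$, whose norm is at most $2\sqrt\tau|Yy|$.

If $\tau<d$, then $r(A)\le\tau$, and the second claim follows from

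$$(I-\lambda A)^{-1}y=\sum_{i<s}\lambda^iA^iy+\lambda^s(I-\lambda A)^{-1}A^sy.\qquad∎$$

### E. Stabilizing Conditions under Model Error

Let $(\hat\Theta,\hat\Pi)$ be approximate dynamics with $\hat\Pi$ positive. Suppose that

$$\|\hat\Pi(X)-\Pi(X)\|\le\eta\operatorname{tr}\Pi(X)\quad\text{for all }X\ge0.\tag{17}$$

Put $\Delta=\Theta-\hat\Theta$ and define the *model error*

$$\theta=\sqrt\tau\,\|Y\Delta\|+\eta.\tag{18}$$

Hats denote quantities of the approximate model. Its shifted weight $\hat W$ is formed with the same $S$. We have $\|\Delta\|\le\theta$. For small $\theta$, (16) and (17) give $\|\hat W-W\|\le C\theta$, and so $\hat W\ge I/(2\kappa)$.

**Lemma 6.** Let $\theta$ be small. Drive the two noise-free models from the same $\varphi$. For $t\le d$, their trajectories satisfy

$$\sum_{k\le t}|\bar x_k-\hat x_k|^2\le C\theta^2\sum_{k<t}|\bar z_k|^2.\tag{19}$$

In particular, $|(\hat Y_t-Y_t)y|\le C\theta|Y_ty|$ and $\|\hat Y\Delta\|\le2\|Y\Delta\|$. Moreover, $\hat\tau\le2\tau$.

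*Proof.* For $k\le d$ we have $\bar x_k-\hat x_k=\sum_{s<k}A^{k-1-s}\Delta\hat z_s$. By Parseval's identity and Lemma 5, convolution with $(A^i\Delta)_{i<d}$ has $\ell^2$ gain at most $4\theta$. Use $|\hat z_s|\le|\bar z_s|+|\bar x_s-\hat x_s|$ and absorb the second term to obtain (19). Taking $\varphi=(y,0,\dots,0)$ gives the bounds on $\hat Y_t$.

The last claim is trivial if $\tau=d$. Otherwise Lemma 5 gives $\|(I-\lambda A)^{-1}(A-\hat A)\|\le2\theta\le1/2$. The factorization

$$I-\lambda\hat A=(I-\lambda A)\big(I+\lambda(I-\lambda A)^{-1}(A-\hat A)\big)$$

then gives $r(\hat A)\le2r(A)\le2\tau$. ∎

**Lemma 7.** Let $K$ be $b$-regular for one of the two models, and let $\theta$ be small. Then $K$ is $2b$-regular for both, and

$$\|\hat H_K-H_K\|\le C\theta,\qquad\pm(\hat P_K-P_K)\le C\theta P_K,\qquad\|(\hat\Psi_K-\Psi_K)\varphi\|_2\le C\theta\langle\varphi\rangle.\tag{20}$$

*Proof.* By (15), one of $A_K,\hat A_K$ contracts by a factor $1-1/C$ in a norm that is within a factor $C$ of the Euclidean norm. The two matrices differ by at most $C\theta$, so both do. The identity

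$$M_1^t-M_2^t=\sum_{s<t}M_1^s(M_1-M_2)M_2^{t-1-s}\tag{21}$$

gives $\sum_t\|\hat A_K^t-A_K^t\|\le C\theta$. Together with (19), this proves the last inequality in (20). It also shows that both responses have norm at most $C\langle\varphi\rangle$.

Take $\varphi=(y,0,\dots,0)$. For $0\le X\le I$ we obtain

$$\pm\big(\hat\Gamma_K(X)-\Gamma_K(X)\big)\le C\theta\,Y'Y,\qquad0\le\hat\Gamma_K(X)\le C\,Y'Y.$$

Write $\hat\Pi\hat\Gamma_K-\Pi\Gamma_K=\Pi(\hat\Gamma_K-\Gamma_K)+(\hat\Pi-\Pi)\hat\Gamma_K$. By (16) and (17), this map has norm at most $C\theta$.

By Lemma 4, one of $I-\Pi\Gamma_K$ and $I-\hat\Pi\hat\Gamma_K$ has an inverse of norm at most $C$. Hence both do. The first equation of (9) therefore has solutions $V$ and $\hat V$ in the two models, with $\|\hat V-V\|\le C\theta$. One of them is at least $I/b$, so both are positive definite.

Equations (9) and (10) now give positive semidefinite solutions of (4) in both models. By Lemma 2, $K$ is stabilizing for both. By (9), the matrices $P_K^d$ and $\hat P_K^d$ differ by at most $C\theta$, and hence so do $H_K$ and $\hat H_K$. This gives $2b$-regularity. The relative bound on $\hat P_K-P_K$ follows from (10), (14) and Lemma 6. ∎

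Lemma 7 compares two loops, each of which has its own correct predictor. We next apply the approximate predictor to the true plant.

**Lemma 8.** Let $K$ be $b$-regular for the true model, and let $\theta$ be small. Then $\pi(K,\hat\Theta)$ stabilizes the plant, and for every $\varphi$ its cost satisfies

$$J(\varphi)-J^*(\varphi)\le C\big(\theta^2+\|K-K_*\|^2\big)J^*(\varphi).$$

*Proof.* **Representation.** Write the plant as $x_{k+1}=\hat\Theta z_k+(\Delta z_k+e_k)$. By (8) for the approximate model,

$$z=\hat\Psi_K\varphi+\mathcal Mz+\hat\Phi_K*e,\qquad\mathcal Mz:=\hat\Phi_K*(\Delta z).$$

The transfer function of $\mathcal M$ is

$$\lambda\,\mathrm{col}(I,0)\sum_{i<d}\lambda^i\hat A^i\Delta+\lambda^{d+1}G_K(I-\lambda\hat A_K)^{-1}\hat A^d\Delta.$$

By Lemmas 4–7, its norm on the unit circle is at most $(4\sqrt{2\tau}+C)\|\hat Y\Delta\|\le C\theta$.

Since $\mathcal M$ is strictly causal, $I-\mathcal M$ has a causal, time-invariant inverse on all sequences. On $\ell^2$ this inverse is within $C\theta$ of the identity. Hence $z=g+\Omega*e$, where $g=(I-\mathcal M)^{-1}\hat\Psi_K\varphi$ and $\Omega y=(I-\mathcal M)^{-1}\hat\Phi_Ky$ are deterministic. By (20),

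$$\|g-\Psi_K\varphi\|_2\le C\theta\langle\varphi\rangle,\qquad\|(\Omega-\Phi_K)y\|_2\le C\theta|Yy|.\tag{22}$$

**Stability.** From (22), (16) and (9),

$$\Pi\Big(\sum_t\Omega_t'V_K\Omega_t\Big)\le V_K-W+C\theta I\le V_K-W/2.$$

Applying (11) with finite $T$ gives

$$\sum_{k\le T}\mathsf E|z_k|_{V_K}^2\le C\langle\varphi\rangle^2+\sum_{k\le T}\mathsf E|z_k|^2_{V_K-W/2}.$$

Cancel the common terms and let $T\to\infty$. We obtain $\sum_k\mathsf E|z_k|^2\le C\langle\varphi\rangle^2$.

**Cost.** Put $\theta_1=\theta+\|K-K_*\|$. Both gains are $b$-regular, so (21) gives $\|(\Psi_K-\Psi_{K_*})\varphi\|_2\le C\|K-K_*\|\langle\varphi\rangle$. Thus (22) also holds with $\Psi_{K_*},\Phi_{K_*},\theta_1$ in place of $\Psi_K,\Phi_K,\theta$. The difference $y=z-z^*$ satisfies

$$y=(g-\Psi_{K_*}\varphi)+(\Omega-\Phi_{K_*})*e+\Phi_{K_*}*(\tilde\Theta y).$$

Use the norm $\|y\|_*^2=\sum_k\mathsf E|y_k|_{V_*}^2$, which is finite by the stability just proved. The first term has norm at most $C\theta_1\langle\varphi\rangle$. So does the second, by (11), (16) and the bound on $z$. By (11) and (15), the third has norm at most $(1-b^{-2})^{1/2}\|y\|_*$. Therefore $\|y\|_*\le C\theta_1\langle\varphi\rangle$. Finally, (12) gives $J-J^*\le\|y\|_*^2$ and $J^*\ge\langle\varphi\rangle^2/b$. ∎

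## III. Iterative Optimal Control Design

We return to the original weight $W=\mathrm{diag}(Q,R)$. The matrix $S$ is used only in the proofs. The symbols $P_*$ and $K_*$ refer to the true optimal solution.

### A. Offline Algorithm with an Approximate Model

If $K^\circ$ is not known, an initial gain can be obtained by value iteration. This is the known hybrid device discussed in [8]. We use it in the following form.

*Start-up rule.* In the model $(\hat\Theta,\hat\Pi,I)$, put $X_0=0$ and $X_{t+1}=T_{\mathcal K(X_t)}(X_t)$. Return $\mathcal K(X_t)$ at the first $t$ for which $X_{t+1}^i-X_t^i\le I/2$ for all $i$.

**Theorem 1.** Let Assumption 1 hold with condition number $\kappa$. There is a constant $C$, bounded by a universal polynomial in $n+m$ and $\kappa$, with the following property. Suppose that $\hat\Pi$ is positive and that the model error (17)–(18) satisfies $\theta\le1/C$. Run (5) in the model $(\hat\Theta,\hat\Pi,W)$, starting from $K^\circ$ or from the output of the start-up rule, which terminates. Put $\omega_j=2^{-2^{j-C}}$. Then, for all $j\ge0$:

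1) $\pi(K_j,\hat\Theta)$ stabilizes the true plant.

2) $0<P_{j+1}^i\le P_j^i$ for $i=0,\dots,d$.

3) The iterates converge to limits $P_\infty$ and $K_\infty$, and

$$P_\infty\le P_j\le(1+C\omega_j)P_\infty,\qquad\pm(P_\infty-P_*)\le C\theta P_*,\qquad\|K_j-K_*\|^2\le C(\theta^2+\omega_j).$$

4) For every $\varphi$, the true cost of $\pi(K_j,\hat\Theta)$ satisfies

$$J(\varphi)\le\big(1+C\theta^2+C\omega_j\big)J^*(\varphi).$$

*Proof.* Since $S\ge0$, it suffices to prove the statements for the shifted weights. The gains $K^\circ$ and $K_*$ are $2\kappa$-regular for the true model. By Lemma 7, they are $4\kappa$-regular for the approximate model.

Consider the start-up rule, and write $\hat P_K[I]$ for the solution of (4) in the model $(\hat\Theta,\hat\Pi,I)$. By (7), $X_t$ is nondecreasing and bounded by $\hat P_{K^\circ}[I]$. So the rule terminates. Each component of $D_K$ is at least $I$ in this model, so the stopping test gives $2X_t\ge T_{K_0}(2X_t)$. By Lemma 2, $K_0$ is stabilizing and $\hat P_{K_0}[I]\le2\hat P_{K^\circ}[I]$. The solution of (4) is linear and monotone in the weight, and $I/(2\kappa)\le\hat W\le2\kappa I$. Hence $\hat P_{K_0}\le8\kappa^2\hat P_{K^\circ}$.

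With either start, $K_0$ is thus $b$-regular for the approximate model, where $b$ is polynomial in $\kappa$. Lemmas 2 and 4 give 2), convergence, and $b$-regularity of all $K_j$ and of $K_\infty$. By the linear bound in Lemma 4, $C\epsilon_j\le1/2$ after polynomially many steps. By the quadratic bound, $C\epsilon_{j+1}\le(C\epsilon_j)^2$ from then on. This proves the first inequality in 3).

By Lemma 7, all these gains are $2b$-regular for the true model. Apply (20) and the minimality (6) in each model:

$$\hat H_{K_\infty}\le\hat H_{K_*}\le H_*+C\theta I,\qquad H_*\le H_{K_\infty}\le\hat H_{K_\infty}+C\theta I.$$

Thus $\|\hat H_{K_\infty}-H_*\|\le C\theta$, and so $\|K_\infty-K_*\|\le C\theta$. In the same way,

$$(1-C\theta)P_*\le(1-C\theta)P_{K_\infty}\le P_\infty\le\hat P_{K_*}\le(1+C\theta)P_*.$$

Lemma 4 gives $\|K_j-K_\infty\|^2\le C\omega_j$, which completes 3). Statements 1) and 4) now follow from Lemma 8. ∎

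**Remark 2.** For $\theta=0$, Theorem 1 gives [1, Th. 1]. It adds that relative accuracy $\varepsilon\le1$ is reached after $C+\log_2\log_2(2/\varepsilon)$ policy iterations. This count does not include the optional start-up rule, whose length can depend on $d$.

### B. Data-Based Algorithm with Completely Unknown Dynamics

The data are $N$ transitions $(z_t,y_t)$ with $y_t=(\Theta+\tilde\Theta_t)z_t$ and $z_t\ne0$. They may come from one trajectory or from several. Dividing each pair by $|z_t|$, we take $|z_t|=1$.

**Assumption 2.** The data are adapted to a filtration for which each $z_t$ is determined by the past and (3) holds. For a known $\gamma\ge1$ and all vectors $a,z$,

$$\mathsf E\big[\exp(a'\tilde\Theta_tz)\mid\text{past}\big]\le\exp\big(\gamma^2z'\Pi(aa')z/2\big).$$

For Gaussian noise one may take $\gamma=1$. In place of the rank condition of [1], we use the excitation condition

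$$\frac1N\sum_t(z_t'Mz_t)^2\ge\mu\|M\|_F^2\quad\text{for all symmetric }M,\tag{23}$$

where $\mu\in(0,1]$ is fixed in advance. It can be checked from the data and does not involve $d$.

If the experimenter can set the initial data, one may cycle through the $q^2$ vectors $\mathbf e_a$ and $(\mathbf e_a\pm\mathbf e_c)/\sqrt2$, $a<c$, built from the standard basis. Over one cycle, $\sum(z'Mz)^2\ge\sum_aM_{aa}^2+2\sum_{a<c}M_{ac}^2$. So (23) holds with $\mu=q^{-2}$ whenever $q^2$ divides $N$.

**Algorithm 1.** Put $L=\log(4q^4/\delta)$ and $\alpha=80q^3\gamma^2\mu^{-2}\sqrt{L/N}$.

1) Set $\hat\Theta=(\sum_ty_tz_t')(\sum_tz_tz_t')^{-1}$. If $A,B$ are known, set $\hat\Theta=\Theta$ instead. Let $r_t=y_t-\hat\Theta z_t$.

2) For symmetric $X$, let $\check\Pi(X)$ be the symmetric matrix $M$ that minimizes $\sum_t(r_t'Xr_t-z_t'Mz_t)^2$. This defines a linear map.

3) Set $\hat\Pi(X)=\check\Pi(X)+2\alpha\operatorname{tr}(\check\Pi(X))I$.

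4) Run the iteration of Theorem 1 and return $\pi(K_j,\hat\Theta)$.

**Lemma 9.** Let Assumption 2 hold and let $q\alpha\le1/2$. Outside an event of probability at most $\delta$, condition (23) implies

$$\Delta\Delta'\le\alpha^2\Sigma,\qquad0\le\hat\Pi(X)-\Pi(X)\le4\alpha\operatorname{tr}(\Pi(X))I\quad\text{for all }X\ge0.$$

*Proof.* The columns of $\tilde\Theta_t$ lie in the range of $\Sigma$ almost surely. So $\tilde\Theta_tz_t=\Sigma^{1/2}g_t$, where $g_t=(\Sigma^{1/2})^\dagger\tilde\Theta_tz_t$ and $\dagger$ denotes the pseudoinverse. Since $z_t'\Pi(aa')z_t\le a'\Sigma a$, each coordinate of $g_t$ has conditional variance at most $1$ and sub-Gaussian variance proxy $\gamma^2$. Its conditional moment of order $2k$ is therefore at most $2\,k!\,(2\gamma^2)^k$.

Consider the martingale differences

$$g_{t,a}z_{t,c},\qquad\big(g_{t,a}g_{t,a'}-\mathsf E[g_{t,a}g_{t,a'}\mid\text{past}]\big)z_{t,c}z_{t,c'}.$$

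There are at most $2q^4$ such sequences. Those of the second kind have conditional absolute moments of order $k$ at most $2\,k!\,(4\gamma^2)^k$. So both kinds have conditional moment generating functions at most $\exp(64\gamma^4\lambda^2)$ for $|\lambda|\le1/(8\gamma^2)$. The hypothesis on $\alpha$ gives $N\ge L$. By Chernoff's bound and a union bound, with probability at least $1-\delta$ all their averages have modulus at most $s=16\gamma^2\sqrt{L/N}$. We work on this event and assume (23).

Taking $M=aa'$ in (23) gives $N^{-1}\sum z_tz_t'\ge\mu I$. Hence $\hat\Theta-\Theta=\Sigma^{1/2}\Xi$ with $\|\Xi\|\le qs/\mu\le\alpha\le1$, and $\Xi=0$ if $A,B$ are known. This proves the first claim.

The residual is $r_t=\Sigma^{1/2}(g_t-\Xi z_t)$. Summing the averages above over $c=c'$ gives $N^{-1}\sum_tg_{t,a}^2\le1+qs\le2$. Replace the product $g_{t,a}g_{t,a'}$ by the corresponding product for $g_t-\Xi z_t$. By the Cauchy–Schwarz inequality, each average of the second kind changes by at most $2\sqrt2\|\Xi\|+\|\Xi\|^2\le4qs/\mu$.

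For $X\ge0$, the absolute values of the entries of $\Sigma^{1/2}X\Sigma^{1/2}$ sum to at most $q\operatorname{tr}\Pi(X)$. Therefore

$$\Big\|\frac1N\sum_t\big(r_t'Xr_t-z_t'\Pi(X)z_t\big)z_tz_t'\Big\|_F\le\frac{5q^3s}{\mu}\operatorname{tr}\Pi(X).$$

The normal equations and (23) give $\|\check\Pi(X)-\Pi(X)\|_F\le\alpha\operatorname{tr}\Pi(X)$. In particular, $\operatorname{tr}\check\Pi(X)$ lies between $\frac12\operatorname{tr}\Pi(X)$ and $\frac32\operatorname{tr}\Pi(X)$. The second claim follows from step 3. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. Put $\tau_0=1$ if $A,B$ are known and $\tau_0=\tau$ otherwise. There is a constant $C$, bounded by a universal polynomial in $n+m$ and $\kappa$, with the following property. Suppose that

$$N\ge C\,\frac{\gamma^4}{\mu^4}\,\frac{\tau_0}{\varepsilon}\,\log\frac{4q^4}{\delta}.$$

Then, outside an event of probability at most $\delta$, condition (23) implies that:

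1) every controller $\pi(K_j,\hat\Theta)$ of Algorithm 1 stabilizes the true plant;

2) this controller is $\varepsilon$-optimal for all $j\ge C+\log_2\log_2(2/\varepsilon)$.

*Proof.* The bound on $N$ ensures $q\alpha\le1/2$. By Lemma 9, $\hat\Pi$ is positive and (17) holds with $\eta=4\alpha$. By Lemma 9 and (16),

$$\|Y\Delta\|^2\le\alpha^2\operatorname{tr}(Y\Sigma Y')=\alpha^2\operatorname{tr}\Pi(Y'Y)\le C\alpha^2.\tag{24}$$

If $A,B$ are known, then $\Delta=0$. In both cases $\theta^2\le C\tau_0\alpha^2\le C\gamma^4\mu^{-4}\tau_0L/N$. If the constant in the bound on $N$ is large enough, Theorem 1 applies and its term $C\theta^2$ is at most $\varepsilon/2$. After enlarging the constant again, its term $C\omega_j$ is at most $\varepsilon/2$ for the stated $j$. ∎

**Remark 3.** Inequality (24) is where the exponential factor cancels. The separate bounds on $\|Y\|$ and $\|\Delta\|$ need not give this, because the noise may be small only in the directions that $Y$ amplifies.

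### C. A Matching Lower Bound

Here a learning method may choose each $z_t$ freely on the basis of earlier observations and its own randomness. It may return any controller $u_k=\pi_k(x_0,\dots,x_k)$ with measurable maps $\pi_k$.

**Theorem 3.** Let $1\le\tau\le d$ be integers, and let $0<\varepsilon\le10^{-9}$ and $0<\delta<1/4$. There are initial data $\varphi$ and two scalar plants

$$x_{k+1}=(a_i+\sigma w_k)x_k+u_{k-d},\qquad i=0,1,\qquad Q=R=1,$$

with independent standard Gaussian $w_k$, such that:

1) both plants have effective delay at most $\tau$, and they satisfy Assumption 1 with a common $K^\circ$ and $\kappa=40$;

2) every method that, on each of the two plants, achieves $J(\varphi)\le(1+\varepsilon)J^*(\varphi)$ with probability at least $1-\delta$ from $N$ transitions has

$$N\ge\frac{\tau}{2\cdot10^8\,\varepsilon}\log\frac1{4\delta}.$$

*Proof.* Put $\beta=2\cdot10^4\sqrt\varepsilon\le1$ and

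$$a_0=1+\frac1\tau,\qquad h=a_0^d,\qquad\sigma=\frac1{10h\sqrt\tau},\qquad\nu=\frac{\beta}{10h\tau},\qquad a_1=a_0+\nu.$$

Then $\nu^2/\sigma^2=\beta^2/\tau$. Since $h\ge1+d/\tau\ge2$, we have $d\nu\le1/10$ and $\nu\le1/(20\tau)$. For $a\in\{a_0,a_1\}$ it follows that

$$1/\tau\le a-1\le2/\tau,\qquad a\le2.05,\qquad a^{2d}\le1.23h^2,\qquad\sum_{k<d}a^{2k}\le\tau a^{2d}/2.\tag{25}$$

**Step 1: conditioning.** We have $r(a)=1/(a-1)\le\tau$. Take $K^\circ=a_0$ and $S=0$, and write $s=V_{xx}=1+\sigma^2P^0$. Equations (4) become

$$P^d=\frac{s+a_0^2}{1-(a-a_0)^2},\qquad s=1+\sigma^2\Big(s\sum_{k<d}a^{2k}+a^{2d}P^d\Big).$$

By (25), they reduce to $s=c_0+c_1s$ with $1\le c_0\le1.05$ and $0\le c_1\le0.02$. So they have a positive solution with $s\le2$ and $P^d\le7$. The gain is stabilizing by Lemma 2, and $\|H\|\le2+7(a^2+1)\le40$. This proves 1).

The same upper bounds hold for the optimal solution. Its gain is $K_*=aP_*^d/(1+P_*^d)$, and $P_*^d\ge1+a^2/2$. Hence

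$$K_*\ge1/2,\qquad0<f:=a-K_*\le1/2.\tag{26}$$

**Step 2: initial data.** Take $x_0=1$ and $u_{\tau-1-d}=-a_0^\tau$, and let all other initial inputs be zero. The mean state is $a^k$ for $k<\tau$, and $(a^\tau-a_0^\tau)a^{k-\tau}$ for $\tau\le k\le d$. The former has square at most $10$, and the latter is at most $\tau\nu a^{k-1}$. By (12) and (25), $J^*\le30\tau$ for both plants.

The initial prediction $p_0=\mathsf Ex_d$ is zero for plant 0. For plant 1 it is at least $\tau\nu a_0^{d-1}\ge\beta/20$.

**Step 3: no controller is nearly optimal for both plants.** Suppose that one controller has $J(\varphi)\le(1+\varepsilon)J^*(\varphi)$ on both. Put

$$T=\lceil\tau/96\rceil,\qquad c_t=1-t/T,\qquad U=\sum_{t<T}c_tu_t.$$

On each plant, let $U^*$ be the same statistic for that plant's optimal control, and let $y_t=p_t-p_t^*$. By (12) and Jensen's inequality, $\sum_t\mathsf Ey_t^2\le30\varepsilon\tau$.

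For $t<T\le d$, the noise $e_t$ does not depend on the controller. So (13) gives $u_t-u_t^*=y_{t+1}-ay_t$, with $y_0=0$. Summation by parts yields

$$U-U^*=\sum_{t=1}^T\Big(\frac1T-(a-1)c_t\Big)y_t.$$

Each coefficient has modulus at most $1/T$. On both plants, therefore,

$$\big(\mathsf E(U-U^*)^2\big)^{1/2}\le\sqrt{30\varepsilon\tau/T}\le\xi:=54\sqrt\varepsilon.\tag{27}$$

The optimal loop obeys $u_t^*=-K_*p_t^*$ and $p_{t+1}^*=fp_t^*+a^de_t$. Write $\mathsf E_i$ for expectation on plant $i$. Step 2 and (26) give $\mathsf E_0U^*=0$ and $\mathsf E_1U^*\le-\beta/40$. With (27),

$$|\mathsf E_1U-\mathsf E_0U|\ge\beta/40-2\xi.\tag{28}$$

On plant 0, $U^*$ is a linear combination of $e_0,\dots,e_{T-2}$. Its coefficients have modulus at most $hK_*/(1-f)\le3h$. In this range $\mathsf E_0e_t^2=\sigma^2(a_0^2+\sigma^2)^t\le8\sigma^2$. Hence

$$\mathsf E_0(U^*)^2\le72h^2\sigma^2(T-1)\le3/400.$$

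On both plants, $U$ is the same function of the $T-1$ multipliers $a+\sigma w_t$, $t\le T-2$. The likelihood ratio $\Lambda$ of these multipliers satisfies

$$\mathsf E_0(\Lambda-1)^2=e^{(T-1)\beta^2/\tau}-1\le\beta^2/48.$$

As in the Chapman–Robbins argument [18], the Cauchy–Schwarz inequality gives

$$|\mathsf E_1U-\mathsf E_0U|=|\mathsf E_0[U(\Lambda-1)]|\le\Big(\sqrt{3/400}+\xi\Big)\frac{\beta}{\sqrt{48}}\le\frac\beta{80}+\xi.$$

Together with (28), this gives $\beta\le240\xi=12960\sqrt\varepsilon$, which contradicts the choice of $\beta$.

**Step 4: testing.** Let $\mathsf P_0$ and $\mathsf P_1$ be the joint laws of the data and the method's randomness on the two plants. A transition from $z=(x,u)$ has law $\mathcal N(a_ix+u,\sigma^2x^2)$. By the chain rule,

$$\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\le\frac{N\nu^2}{2\sigma^2}=\frac{N\beta^2}{2\tau}.$$

The Bretagnolle–Huber inequality [19, Th. 14.2] states that $\mathsf P_0(\mathcal E^c)+\mathsf P_1(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathsf P_0\|\mathsf P_1)}$ for every event $\mathcal E$. Let $\mathcal E$ be the event that the returned controller meets the cost bound on plant 0. By hypothesis and Step 3, both probabilities on the left are at most $\delta$. Thus $N\ge2\tau\beta^{-2}\log(1/(4\delta))$, which is 2). ∎

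For $\delta\le1/8$ and freely chosen experiments, Theorems 2 and 3 agree up to an absolute factor on scalar Gaussian plants with $\kappa=40$ and effective delay at most $\tau$. The minimax number of transitions on this class is therefore of order $\tau\varepsilon^{-1}\log(1/\delta)$ for $\varepsilon\le10^{-9}$.

## IV. Examples

In these examples the noise is Gaussian and the data follow the cyclic design described after (23).

**Example 1: the plant of [1].** The numerical example of [1] has $n=2$ and $m=1$, and it is mean-square stable without control. For $K^\circ=0$, every $P^i$ equals the solution of the delay-free Lyapunov equation. So $\kappa$ does not depend on $d$. The eigenvalues of $A$ are $0.5$ and $0.6$, so $\tau$ is bounded as well.

By Theorem 2, one sample size and one iteration count suffice for all delays, even with $A$ and $B$ unknown. In comparison, each iteration of [1, Algorithm 1] estimates $3d+6$ parameters and requires $A$ and $B$.

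**Example 2: a strongly unstable plant.** Take $\tau=1$ in the construction of Theorem 3, so that $a_0=2$ and $\sigma=2^{-d}/10$. By (10), $P_*^0\ge4^d$. Any bound that grows with the norm of the augmented Riccati solution as a positive power is therefore exponential in $d$. Nevertheless $\kappa=40$, and $O(\varepsilon^{-1}\log(1/\delta))$ transitions suffice for every $d$.

**Example 3: a nearly marginal plant.** Take $\tau=d$, so that $a_0=1+1/d$. Now $P_*^0=O(d)$, which is much smaller than in Example 2. Yet for small $\varepsilon$ and $\delta$, the pair in Theorem 3 requires order $d\,\varepsilon^{-1}\log(1/\delta)$ transitions.

## V. Conclusion

The convergence theorem of [1] remains valid, in quantitative form, when the iteration and the predictor use a sufficiently accurate approximate model. With sub-Gaussian noise, exciting data and a given condition number, the delay multiplies the sample bound by the effective delay $\tau\le d$. This factor is necessary in the worst case, and it is absent when the mean matrices are known.

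The dependence on the dimension, $\kappa$ and $\mu$ has not been optimized. The delay is assumed known. For data from a single trajectory, the excitation condition (23) has to be checked rather than being guaranteed.
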